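# Sharp Error Bounds for Least-square Regularized Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We find the worst-case error of least-square regularized regression, up to constant factors, under the hypotheses of Wu, Ying and Zhou: bounded outputs, an arbitrary marginal distribution, and a kernel with uniform covering exponent $s$. Our upper and lower bounds agree as functions of the sample size $m$, the regularization parameter $\lambda$, the confidence and the regularization error. They agree for all $0<\lambda\le1$ when $s<2$, and for $\lambda\ge(\log m)/m$ when $s\ge2$. For $s<2$ and small $\lambda$, the bound is better by a power of $m$ than any bound based on the corresponding eigenvalue decay. For $s\ge2$ and a regression function in the reproducing kernel Hilbert space, the known rate $m^{-1/2}$ improves to $m^{-1/2}(\log m)^{-1/s}$, which no algorithm can beat.

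**Short Title:** Sharp Bounds for Regularized Regression

**Keywords and Phrases:** learning theory, kernel ridge regression, covering number, regularization error, greedy basis, leave-one-out.

**AMS Subject Classification Numbers:** 68T05, 62G08.

## §1. Introduction

This paper studies regularized least squares in a reproducing kernel Hilbert space whose capacity is measured by uniform covering numbers. Its aim is the exact order of the error.

Let $X$ be a compact metric space and $\rho$ a probability measure on $X\times\mathbb R$, with marginal $\rho_X$ and regression function $f_\rho(x)=E(y|x)$. Write $\|\cdot\|_\rho$ for the norm of $L^2_{\rho_X}$. Let $K$ be a Mercer kernel on $X$ with reproducing kernel Hilbert space $\mathcal H_K$, and put $K_x=K(x,\cdot)$. Given an independent sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ from $\rho$, the algorithm returns

$$f_{\mathbf z}=\arg\min_{f\in\mathcal H_K}\Big\{\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2+\lambda\|f\|_K^2\Big\}.\tag{1.1}$$

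We always assume $|y|\le1$ almost surely and $K(x,x)\le1$. General bounds $M$ and $\kappa^2$ reduce to this case on replacing $(y,K,\lambda)$ by $(y/M,K/\kappa^2,\lambda/\kappa^2)$.

**Definition 1.** *The regularization error is*

$$\mathcal D(\lambda)=\min_{f\in\mathcal H_K}\{\|f-f_\rho\|_\rho^2+\lambda\|f\|_K^2\}\in[0,1],\tag{1.2}$$

*and the minimizer $f_\lambda$ is the regularizing function.*

**Definition 2.** *Let $\mathcal N(\eta)$ be the least number of balls of radius $\eta$ in $C(X)$ that cover the unit ball $B_1$ of $\mathcal H_K$. The kernel has complexity exponent $s>0$ if*

$$\log\mathcal N(\eta)\le C_0\eta^{-s},\qquad\forall\eta>0.\tag{1.3}$$

Wu, Ying and Zhou [18, Theorem 1] proved that under (1.3), if $f_\rho\ne0$, $\lambda=m^{-\zeta}$ with $0<\zeta<1/(1+s)$, and $m$ is large, then with confidence $1-\delta$

$$\|f_{\mathbf z}-f_\rho\|_\rho^2\le C\|f_\rho\|_\rho^{-2}\log(2/\delta)\,\mathcal D(\lambda).$$

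Later work, reviewed in Section 7, obtained better exponents from the eigenvalues of the kernel. Here we determine the best bound that follows from (1.3) and the value of $\mathcal D(\lambda)$. It is the following function.

**Definition 3.** *For $m\in\mathbb N$, $0<\lambda\le1$, $0<\delta<1$ and $0\le D\le1$, put*

$$t=\log\frac e\delta,\qquad a=\frac t{m\lambda},\qquad\Psi=\min\Big\{\frac{1+a}{\log(e+a)},\frac1\delta,\frac1D\Big\},\qquad t'=t-\log\Psi,$$

$$\mathcal V_s(m,\lambda)=\begin{cases}\dfrac1{m\lambda^{s/2}}+\dfrac1{m^2\lambda}\displaystyle\sum_{k=1}^mk^{1-2/s},&0<s<2,\\[3mm]\dfrac1{m\lambda}\big(\log(e\min\{m,1/\lambda\})\big)^{-2/s},&s\ge2,\end{cases}$$

*and*

$$\mathcal B(D)=\Psi D\Big(1+\frac{t'}{m\lambda}\Big)+(1+a)\frac tm+\mathcal V_s(m,\lambda).$$

Note that $\Psi\ge1$, that $1\le t'\le t$, and that $\mathcal B$ is nondecreasing in $D$. If $\lambda\ge t/m$, then $\mathcal B(D)$ is simply of order $D+t/m+\mathcal V_s(m,\lambda)$.

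Our main results are an upper bound and its converse.

**Theorem 1.** *Assume (1.3). Let $\chi=1$ if $s<2$, and $\chi=1+\frac{\log m}{1+m\lambda}$ if $s\ge2$. For all $m\in\mathbb N$, $0<\lambda\le1$ and $0<\delta<1$, with confidence $1-\delta$,*

$$\|f_{\mathbf z}-f_\rho\|_\rho^2\le C\chi\,\mathcal B(\mathcal D(\lambda)).\tag{1.4}$$

*Moreover,*

$$E\|f_{\mathbf z}-f_\rho\|_\rho^2\le C\Big\{\chi\Big(1+\frac1{m\lambda}\Big)\mathcal D(\lambda)+\mathcal V_s(m,\lambda)\Big\}.\tag{1.5}$$

*The constant $C$ depends only on $C_0$ and $s$.*

**Theorem 2.** *For each $s>0$ there are a Mercer kernel satisfying (1.3) for some $C_0$, and a constant $c>0$, with the following property. Whenever $0<\lambda\le1$, $0\le D\le1$ and $12\le t\le m$, some $\rho$ with $\mathcal D(\lambda)\le D$ satisfies*

$$\mathrm{Prob}\big\{\|f_{\mathbf z}-f_\rho\|_\rho^2\ge c\,\mathcal B(D)\big\}>\delta.$$

Thus (1.4) is sharp in all four variables when $s<2$, and also when $s\ge2$ and $m\lambda\ge\log m$. Taking $t=12$ shows the same for (1.5). In the remaining case the two theorems differ by a factor of order at most $\log m$. The condition $t\le m$ loses nothing: the error never exceeds $4/\lambda$, and $\mathcal B\ge1/\lambda$ at $t=m$.

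The following special case, proved in Section 7, shows what is gained for small $\lambda$. The classical variance term $\lambda^{-s/2}/m$ stays valid on the whole range where it is at most 1, far below $\lambda=1/m$, with no condition on $\rho_X$.

**Proposition 1.1.** *Let $K(x,x')=e^{-|x-x'|}$ on $[0,1]^n$ with $n\ge2$, and let $f_\rho\in\mathcal H_K$. For $m^{-1-1/n}\le\lambda\le1$,*

$$E\|f_{\mathbf z}-f_\rho\|_\rho^2\le C_n\Big\{\Big(\lambda+\frac1m\Big)\|f_\rho\|_K^2+\frac{\lambda^{-n/(n+1)}}m\Big\}.$$

The analysis starts from an error decomposition. Define operators on $\mathcal H_K$ by

$$T=\int_XK_x\otimes K_x\,d\rho_X,\qquad T_{\mathbf x}=\frac1m\sum_{i=1}^mK_{x_i}\otimes K_{x_i},$$

so that $\langle Tf,f\rangle_K=\|f\|_\rho^2$. In operator formulas a scalar stands for that multiple of the identity. With $\varepsilon_i=y_i-f_\rho(x_i)$, set

$$h_{\mathbf z}=(T_{\mathbf x}+\lambda)^{-1}\frac1m\sum_{i=1}^m\varepsilon_iK_{x_i},\qquad J(f)=\frac1m\sum_{i=1}^m(f-f_\rho)^2(x_i)+\lambda\|f\|_K^2,$$

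$$\mathcal A_{\mathbf x}=\inf_{f\in\mathcal H_K}\{\|f-f_\rho\|_\rho^2+J(f)\}.$$

**Proposition 1.2.** *If $T\preceq\Theta(T_{\mathbf x}+\lambda)$ for some $\Theta\ge1$, then*

$$\|f_{\mathbf z}-f_\rho\|_\rho^2\le3\Theta\mathcal A_{\mathbf x}+3\|h_{\mathbf z}\|_\rho^2.\tag{1.6}$$

*Proof.* The normal equations give $f_{\mathbf z}=g+h_{\mathbf z}$, where $g$ minimizes $J$. For every $f\in\mathcal H_K$,

$$\langle(T_{\mathbf x}+\lambda)(f-g),f-g\rangle_K=J(f)-J(g)\le J(f).$$

Hence $\|g-f\|_\rho^2\le\Theta J(f)$. Now write $f_{\mathbf z}-f_\rho=(f-f_\rho)+(g-f)+h_{\mathbf z}$ and take the infimum over $f$. □

Section 2 estimates $\Theta$, and Sections 3 and 4 treat the two terms of (1.6). Theorems 1 and 2 are proved in Sections 5 and 6.

## §2. Comparing Norms by Means of a Greedy Basis

We use (1.3) only through the decay of one sequence, produced by the $P$-greedy algorithm (see [11]).

**Definition 4.** *Let $F_0=\{0\}$. For $k\ge1$, let*

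$$w_k=\max_{x\in X}\mathrm{dist}(K_x,F_{k-1})^2,$$

*let $\bar x_k$ be a maximizer, and put $F_k=F_{k-1}+\mathbb RK_{\bar x_k}$. If $w_k>0$, let $\varphi_k$ be the normalized component of $K_{\bar x_k}$ orthogonal to $F_{k-1}$.*

We have $1\ge w_1\ge w_2\ge\cdots$. Also $w_k\to0$, because $K_{\bar x_1},\dots,K_{\bar x_k}$ are $\sqrt{w_k}$-separated in the compact set $\{K_x:x\in X\}$. So the $\varphi_k$ form a finite or infinite orthonormal basis of $\mathcal H_K$, and

$$\sum_{j\ge k}\varphi_j(x)^2\le w_k,\qquad\varphi_k(\bar x_k)=\sqrt{w_k},\qquad\varphi_j(\bar x_k)=0\quad(j>k).\tag{2.1}$$

Put $\bar w_k=k^{1-2/s}$ if $s<2$, and $\bar w_k=(\log(ek))^{-2/s}$ if $s\ge2$. Comparisons of entropy with widths such as the next one are known; see [12], and [8] for the volume argument.

**Lemma 2.1.** *Under (1.3), $w_k\le C\bar w_k$ for all $k$, with $C$ depending only on $C_0$ and $s$.*

*Proof.* Suppose $w_k>0$. By (2.1), the matrix $(\varphi_j(\bar x_i))_{i,j\le k}$ is triangular with determinant at least $w_k^{k/2}$. It maps the unit ball of $\mathbb R^k$ into $\{(f(\bar x_i))_{i\le k}:f\in B_1\}$. This set is covered by $\mathcal N(\eta)$ Euclidean balls of radius $\eta\sqrt k$. Comparing volumes gives

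$$w_k\le k\eta^2\mathcal N(\eta)^{2/k}.\tag{2.2}$$

The choice $\eta=k^{-1/s}$ settles the case $s<2$.

By (2.1) again, $\varphi_1,\dots,\varphi_k$ are $\sqrt{w_k}$-separated in $C(X)$. Hence $k\le\mathcal N(\sqrt{w_k}/3)$, and $w_k\le9(C_0/\log k)^{2/s}$ for $k\ge2$. This settles the case $s\ge2$. □

Matrix concentration inequalities usually cost the logarithm of a dimension. We remove this cost by weighting the greedy coordinates. Let

$$\Gamma_m=\min\Big\{3\sum_{k\ge1}\frac{w_k}k,\ \log(2m)\Big\}.$$

**Proposition 2.1.** *For $u\ge1$, with confidence $1-e^{-u}$ we have $\frac m2T\preceq mT_{\mathbf x}+u+\Gamma_m$.*

*Proof.* We use Lieb's theorem in the form [15, Corollary 3.3]. For a fixed symmetric matrix $H$ and a bounded random symmetric matrix $Y$, it states that

$$E\,\mathrm{tr}\exp(H+Y)\le\mathrm{tr}\exp(H+\log Ee^Y).$$

Let $A_1,\dots,A_m$ be independent copies of a random matrix with $0\preceq A\preceq1$. Then $\log Ee^{-A}\preceq Ee^{-A}-1\preceq-\frac12EA$. Applying Lieb's theorem $m$ times and using the monotonicity of the trace exponential, we get

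$$E\,\mathrm{tr}\exp\Big(H+\frac m2EA-\sum_{i=1}^mA_i\Big)\le\mathrm{tr}\,e^H.\tag{2.3}$$

Fix a finite $n\le\dim\mathcal H_K$ and let $\phi(x)=(\varphi_k(x))_{k\le n}$. Let $Z$ be the matrix of the quadratic form of $\frac m2T-mT_{\mathbf x}$ on $F_n$. The events $\{Z\preceq u+\Gamma_m\}$ decrease with $n$, and $\bigcup F_n$ is dense. So it suffices to treat each $n$, and each of the two quantities in the definition of $\Gamma_m$.

First suppose $b:=u+3\sum_kw_k/k<\infty$. Let $\ell_k=\log(k(k+1))$, $\ell_0=0$ and $W=\mathrm{diag}(u+\ell_k)_{k\le n}$. Since $\ell_k-\ell_{k-1}\le3/k$, summation by parts and (2.1) give

$$\phi(x)^{\top}W\phi(x)\le u+\sum_k(\ell_k-\ell_{k-1})\sum_{j\ge k}\varphi_j(x)^2\le b.$$

Apply (2.3) with $A_i=b^{-1}W^{1/2}\phi(x_i)\phi(x_i)^{\top}W^{1/2}$ and $H=-W$. Here $\mathrm{tr}\,e^H\le e^{-u}$. By Markov's inequality, with confidence $1-e^{-u}$ the trace in (2.3) is at most 1. In that case $b^{-1}W^{1/2}ZW^{1/2}\preceq W$, that is, $Z\preceq b$.

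For the second quantity we use a device from [6]. Taking $A_i=\phi(x_i)\phi(x_i)^{\top}$ and $H=0$ in (2.3) yields

$$E\,\mathrm{tr}(e^Z-1-Z)\le-E\,\mathrm{tr}Z\le m/2.$$

The function $e^z-1-z$ is nonnegative, and it is at least $e^z/4$ for $z\ge1$. So $Z$ has an eigenvalue above $u+\log(2m)$ with probability at most $e^{-u}$. □

Let $\tau$ be the least $u\ge0$ such that $\frac m4T\preceq\sum_jK_{x_j}\otimes K_{x_j}+u+\Gamma_m$. Define $\tau_i$ in the same way with the term $j=i$ omitted. Then $\tau\le\tau_i$, and $\tau_i$ is independent of $x_i$. Proposition 2.1 for $m-1$ points gives

$$\mathrm{Prob}\{\tau_i>u\}\le e^{-u}\quad(u\ge1),\qquad Ee^{\tau_i/2}\le e^{1/2}+e^{-1/2}\le3.\tag{2.4}$$

For $m=1$ this holds because $\tau_1\le1/4$.

From now on put

$$\Theta=4\Big(1+\frac{\tau+\Gamma_m}{m\lambda}\Big),\qquad\chi_K=1+\frac{\Gamma_m}{1+m\lambda}.$$

This $\Theta$ satisfies the hypothesis of Proposition 1.2 for every sample. We also record that

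$$1+\frac{u+\Gamma_m}{m\lambda}\le\chi_K\Big(1+\frac u{m\lambda}\Big),\qquad\forall u\ge1.\tag{2.5}$$

## §3. Part of the Error Involving the Regularization Error

This section bounds $\Theta\mathcal A_{\mathbf x}$. Estimating the two factors separately would not be sharp, so we use a joint moment. Write $D=\mathcal D(\lambda)$.

**Proposition 3.1.** *We have $E(\Theta\mathcal A_{\mathbf x})\le24\chi_K(1+\frac1{m\lambda})D$. With confidence $1-\delta/2$,*

$$\Theta\mathcal A_{\mathbf x}\le12\chi_K\Big(1+\frac{t'}{m\lambda}\Big)\Big(48\Psi D+\frac{2t}m\Big).$$

*Proof.* Let $\xi=(f_\lambda-f_\rho)^2$. Then $E\xi\le D$. Since $\|f_\lambda\|_\infty^2\le\|f_\lambda\|_K^2\le D/\lambda$, we also have $\xi\le B:=2D/\lambda+2$. The choices $f=0$ and $f=f_\lambda$ show that

$$\mathcal A_{\mathbf x}\le\min\Big\{2,\ D+\frac1m\sum_{i=1}^m\xi(x_i)\Big\}.\tag{3.1}$$

By (2.4) and the independence of $\tau_i$ and $x_i$,

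$$E(e^{\tau/2}\mathcal A_{\mathbf x})\le3D+\frac1m\sum_{i=1}^mEe^{\tau_i/2}\,E\xi(x_i)\le6D.\tag{3.2}$$

Since $\max\{1,\tau\}\le e^{\tau/2}$, the first statement follows from (2.5) with $u=1$.

For $\theta>0$, convexity gives $Ee^{\theta\xi/B}\le\exp((e^\theta-1)D/B)$. Take $\theta=\log(e+a)\ge1$. By Markov's inequality, outside a set of probability $e^{-t}=\delta/e$,

$$\frac1m\sum_{i=1}^m\xi(x_i)\le\frac{(e^\theta-1)D+Bt/m}\theta\le\frac{3(1+a)}{\log(e+a)}D+\frac{2t}m.$$

By (3.2), outside a set of probability $\delta/8$,

$$e^{\tau/2}\mathcal A_{\mathbf x}\le48D/\delta.\tag{3.3}$$

With confidence $1-\delta/2$ both bounds hold. Together with (3.1) they give $\mathcal A_{\mathbf x}\le\bar A:=48\Psi D+2t/m$.

Finally, $\tau\le2t'+2e^{\tau/2-t'}$ and $e^{-t'}=\Psi\delta/e$. So (3.3) gives

$$\tau\mathcal A_{\mathbf x}\le2t'\bar A+96\Psi D/e\le3t'\bar A.$$

Hence $\Theta\mathcal A_{\mathbf x}\le4\big(1+\frac{3t'+\Gamma_m}{m\lambda}\big)\bar A$, and (2.5) finishes the proof. □

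## §4. Part of the Error Involving the Noise

The term $h_{\mathbf z}$ is governed by the quantity

$$\Omega=\inf_{n\ge0}\{n\lambda+w_{n+1}\}+\frac1m\sum_{k=1}^mw_k.\tag{4.1}$$

Put $\nu=m\lambda$ and $[j]=\{1,\dots,j\}$. For $I\subseteq[m]$, let

$$S_I=\sum_{i\in I}K_{x_i}\otimes K_{x_i},\qquad v_I(x)=\nu\langle(S_I+\nu)^{-1}K_x,K_x\rangle_K.$$

Then $0\le v_I\le1$, and $v_I$ decreases as $I$ grows.

The usual leave-one-out argument [10] compares $v$ with $v/(v+\nu)$ and loses a factor $1+1/\nu$. The next lemma avoids this loss. Its idea is to apply the same identity a second time, to the subsample of those points at which $v$ is largest.

**Lemma 4.1.** *For all $j\le m$ and all $x_1,\dots,x_j\in X$,*

$$\sum_{i=1}^jv_{[j]\setminus\{i\}}(x_i)\le16m\Omega.$$

*Proof.* For $I\subseteq[j]$ with $|I|=k$, let $\gamma_1\ge\dots\ge\gamma_k$ be the eigenvalues of $(K(x_i,x_l))_{i,l\in I}$. The nonzero ones are those of $S_I$. The sum of the $n$ largest is at least the trace of the compression of $S_I$ to $F_n$. Hence

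$$\sum_{l>n}\gamma_l\le\sum_{i\in I}\mathrm{dist}(K_{x_i},F_n)^2\le kw_{n+1}.\tag{4.2}$$

The Sherman–Morrison formula gives

$$\sum_{i\in I}\frac{v_{I\setminus\{i\}}(x_i)}{v_{I\setminus\{i\}}(x_i)+\nu}=\sum_{i\in I}\langle(S_I+\nu)^{-1}K_{x_i},K_{x_i}\rangle_K=\sum_{l=1}^k\frac{\gamma_l}{\gamma_l+\nu}.\tag{4.3}$$

Write $r_i=v_{[j]\setminus\{i\}}(x_i)$ and relabel so that $r_1\ge\dots\ge r_j$. By (4.2) and (4.3) with $I=[j]$, for every $n\ge0$,

$$\sum_{r_i\le2\nu}r_i\le3\nu\sum_{i=1}^j\frac{r_i}{r_i+\nu}\le3m(n\lambda+w_{n+1}).\tag{4.4}$$

Now suppose $r_k>2\nu$. Take $I=[k]$ and $n=\lfloor k/2\rfloor$. By monotonicity, $v_{I\setminus\{i\}}(x_i)\ge r_i\ge r_k$ for $i\in I$. Subtract (4.3) from $k$ and divide by $\nu$ to get

$$\frac k{r_k+\nu}\ge\sum_{i\in I}\frac1{v_{I\setminus\{i\}}(x_i)+\nu}=\sum_{l=1}^k\frac1{\gamma_l+\nu}\ge\frac{k/2}{2w_{n+1}+\nu}.$$

The last step is Jensen's inequality for the $k-n\ge k/2$ smallest eigenvalues, whose mean is at most $2w_{n+1}$ by (4.2). Thus $r_k\le4w_{n+1}+\nu$, and so $r_k\le8w_{\lfloor k/2\rfloor+1}$.

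The sum of these large terms is therefore at most $16\sum_{k\le m}w_k$. Adding (4.4) proves the lemma. □

To pass to the population we use the forward and backward martingale argument of Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy [1]. It controls an average over initial segments of the sample. This is enough here because $v_I$ is monotone in $I$.

**Lemma 4.2.** *Let $P=\int_Xv_{[m]}\,d\rho_X$. Then $EP\le16\Omega$. For $u>0$, with confidence $1-2e^{-u}$ we have $P\le128\Omega+8u/m$.*

*Proof.* Let $\zeta_j=v_{[j-1]}(x_j)\in[0,1]$ for $m/2<j\le m$. All sums below run over these $j$. Going forward,

$$p_j:=E(\zeta_j\,|\,x_1,\dots,x_{j-1})=\int_Xv_{[j-1]}\,d\rho_X\ge P.$$

Going backward, let $\mathcal G_j$ be generated by the empirical measure of $x_1,\dots,x_j$ and by $x_{j+1},\dots,x_m$. Then $\mathcal G_j\subseteq\mathcal G_{j-1}$, and $\zeta_j$ is $\mathcal G_{j-1}$-measurable. By exchangeability and Lemma 4.1,

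$$q_j:=E(\zeta_j\,|\,\mathcal G_j)=\frac1j\sum_{i=1}^jv_{[j]\setminus\{i\}}(x_i)\le\frac{16m\Omega}j.$$

In particular $EP\le E\zeta_m\le16\Omega$.

A variable $\zeta\in[0,1]$ with mean $p$ satisfies $Ee^{-\zeta}\le e^{-p/2}$ and $Ee^\zeta\le e^{2p}$. Conditioning successively in the two directions gives

$$E\exp\sum(p_j/2-\zeta_j)\le1,\qquad E\exp\sum(\zeta_j-2q_j)\le1.$$

Since $\sum1/j\le1$, with confidence $1-2e^{-u}$ we obtain

$$\frac{mP}4\le\frac12\sum p_j\le\sum\zeta_j+u\le2\sum q_j+2u\le32m\Omega+2u.\qquad\square$$

**Proposition 4.1.** *We have $E\|h_{\mathbf z}\|_\rho^2\le16\Omega/(m\lambda)$. For $u\ge1$, with confidence $1-4e^{-u}$,*

$$\|h_{\mathbf z}\|_\rho^2\le\frac{256\,\Omega}{m\lambda}+28\chi_K\Big(1+\frac u{m\lambda}\Big)\frac um.$$

*Proof.* Define $U:\mathbb R^m\to\mathcal H_K$ by $U\varepsilon=\frac1mT^{1/2}(T_{\mathbf x}+\lambda)^{-1}\sum_i\varepsilon_iK_{x_i}$, and let $Q=U^*U$. Then $\|h_{\mathbf z}\|_\rho^2=\varepsilon^{\top}Q\varepsilon$, and

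$$UU^*=\frac1mT^{1/2}(T_{\mathbf x}+\lambda)^{-2}T_{\mathbf x}T^{1/2}\preceq\frac1mT^{1/2}(T_{\mathbf x}+\lambda)^{-1}T^{1/2}.$$

Hence $\mathrm{tr}\,Q\le P/(m\lambda)$ and $\|Q\|\le\Theta/m$.

Given $\mathbf x$, the $\varepsilon_i$ are independent and centered, and each lies in an interval of length 2. So $E(\varepsilon^{\top}Q\varepsilon\,|\,\mathbf x)\le\mathrm{tr}\,Q$, which gives the first statement.

Hoeffding's lemma gives $E(e^{\alpha^{\top}\varepsilon}|\mathbf x)\le e^{|\alpha|^2/2}$ for all $\alpha\in\mathbb R^m$. For such vectors, [5, Theorem 2.1] states that with confidence $1-e^{-u}$,

$$\varepsilon^{\top}Q\varepsilon\le\mathrm{tr}\,Q+2\sqrt{u\,\mathrm{tr}\,Q^2}+2u\|Q\|.$$

The right side is at most $2\,\mathrm{tr}\,Q+3u\|Q\|$. Now insert Lemma 4.2, the bound $\tau\le u$ from (2.4), and (2.5). □

## §5. Error Bounds for General Kernels

The preceding estimates give a bound that needs no capacity assumption.

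**Theorem 3.** *For every Mercer kernel with $K(x,x)\le1$, the bounds (1.4) and (1.5) hold with an absolute constant $C$, provided $\chi$ is replaced by $\chi_K$ and $\mathcal V_s(m,\lambda)$ by $\Omega/(m\lambda)$.*

*Proof.* Combine Propositions 1.2, 3.1 and 4.1, taking $u=3t$ in the last. Note that $4e^{-3t}\le\delta/2$ and $t'\le t$. □

Let $\bar\Omega$ denote (4.1) with $\bar w_k$ in place of $w_k$. We write $\asymp$ for equality up to factors depending only on $s$.

**Lemma 5.1.** *For $0<\lambda\le1$, we have $\bar\Omega/(m\lambda)\asymp\mathcal V_s(m,\lambda)$.*

*Proof.* Let $s<2$. The infimum in (4.1) is at most $2\lambda^{1-s/2}$, by the choice $n=\lfloor\lambda^{-s/2}\rfloor$. It is at least a multiple of $\lambda^{1-s/2}$, since either $n\ge\lambda^{-s/2}$ or $n+1\le2\lambda^{-s/2}$. The sum in (4.1) gives exactly the second term of $\mathcal V_s$.

Let $s\ge2$. The infimum is $\asymp(\log(e/\lambda))^{-2/s}$. For the upper bound take $n=\lfloor\lambda^{-1/2}\rfloor$. For the lower bound note that either $n\lambda\ge1$ or $n+1\le2/\lambda$. Finally,

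$$\bar w_m\le\frac1m\sum_{k\le m}\bar w_k\le m^{-1/2}+(\log(e\sqrt m))^{-2/s}\asymp\bar w_m.\qquad\square$$

*Proof of Theorem 1.* Lemmas 2.1 and 5.1 give $\Omega/(m\lambda)\le C\mathcal V_s(m,\lambda)$. If $s<2$, then $\Gamma_m\le C\sum_kk^{-2/s}<\infty$, so $\chi_K$ is bounded by a constant. If $s\ge2$, then $\Gamma_m\le\log(2m)$, so $\chi_K\le2\chi$. Apply Theorem 3. □

## §6. Examples Showing That Each Term Is Needed

Fix $s>0$ and let $(e_k)$ be the standard basis of $\ell^2$. Let $X\subset\ell^2$ be the union of the unit disk in $\mathrm{span}\{e_1,e_2\}$ and the segments $\{re_k:0\le r\le\sqrt{\bar w_k}\}$, $k\ge1$. It is compact because $\bar w_k\to0$.

Take $K(x,x')=\langle x,x'\rangle$. Then $\mathcal H_K$ consists of the functions $f_\theta=\langle\theta,\cdot\rangle$ with $\theta\in\ell^2$, and $\|f_\theta\|_K=|\theta|$. We write $f_{\mathbf z}=f_{\hat\theta}$. In this section $c$ and $C$ depend only on $s$.

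**Lemma 6.1.** *This kernel satisfies (1.3).*

*Proof.* We have $\|f_\theta\|_\infty\le C\sup_k\sqrt{\bar w_k}|\theta_k|$. Given $|\theta|\le1$, round each $\sqrt{\bar w_k}\theta_k/\eta$ toward zero to an integer $n_k$. This changes $f_\theta$ by at most $C\eta$ in $C(X)$. The integers satisfy $\sum_kn_k^2\eta^2/\bar w_k\le1$, so $n_k=0$ unless $\bar w_k\ge\eta^2$.

Each such sequence has $\exp\{2\eta^{-s}(1-\sum_kn_k^2\eta^2/\bar w_k)\}\ge1$. Summing over the sequences, with $\vartheta(v)=\sum_{n\in\mathbb Z}e^{-vn^2}$, we get

$$\log\mathcal N(C\eta)\le2\eta^{-s}+\sum_{k:\,\bar w_k\ge\eta^2}\log\vartheta(2\eta^{2-s}/\bar w_k).$$

If $s<2$, then $\eta^{2-s}/\bar w_k=(k\eta^s)^{2/s-1}$. Since $\vartheta$ decreases, the sum is at most $\eta^{-s}\int_0^\infty\log\vartheta(2r^{2/s-1})\,dr$, and this integral is finite.

If $s\ge2$ and $\bar w_k\ge\eta^2$, then $\eta^{2-s}/\bar w_k\ge\bar w_k^{-s/2}=\log(ek)$. So the sum is at most $C\sum_kk^{-2}$, and it is empty for $\eta>1$. □

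Assume $12\le t\le m$ and recall that $\delta=e^{1-t}$. We use the inequality $1-q\ge e^{-2q}$ for $0\le q\le1/2$. All four examples rely on rare inputs of large norm that the sample misses. Such inputs were used for other lower bounds on least squares in [17].

**Example 1.** *There is a $\rho$ with $f_\rho=0$ for which the error is at least $c\,\mathcal V_s(m,\lambda)$ with probability at least $1/160$.*

*Proof.* Let $d$ be the largest integer in $[1,m]$ with $d\lambda\le\bar w_d$. Take $n=d$ in (4.1). If $d<m$, use $\bar w_{d+1}\le2d\lambda$, and if $d=m$, use $\bar w_{m+1}\le\frac1m\sum_{k\le m}\bar w_k$. In both cases

$$\bar\Omega\le5\sum_{k\le d}(\lambda+\bar w_k/m).\tag{6.1}$$

For each $k\le d$, give mass $1/(4d)$ to each of the two atoms $(\sqrt{d\lambda}\,e_k,\pm1)$, and mass $1/(2m)$ to $(\sqrt{\bar w_k}\,e_k,0)$. Put the remaining mass at $(0,0)$.

Let $N_k$ count the samples at the first two atoms, let $U_k$ be the sum of their labels, and let $N_k'$ count the samples at the third. Problem (1.1) splits by coordinates, and

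$$\hat\theta_k=\frac{\sqrt{d\lambda}\,U_k}{d\lambda N_k+\bar w_kN_k'+m\lambda},\qquad\|f_{\mathbf z}\|_\rho^2=\frac12\sum_{k\le d}\Big(\lambda+\frac{\bar w_k}m\Big)\hat\theta_k^2.$$

The event $N_k'=0$ has probability at least $1/2$. Given this event, $N_k$ is binomial with success probability $p\in[\frac1{2d},\frac1d]$. Moreover $EU_k^2=mp\ge1/2$ and $EU_k^4\le mp+3(mp)^2\le5(mp)^2$.

By the Paley–Zygmund inequality, $U_k^2\ge mp/2$ with conditional probability at least $1/20$. By Markov's inequality, $N_k>40mp$ with conditional probability at most $1/40$. So the event $G_k=\{\hat\theta_k^2\ge1/(82^2m\lambda)\}$ has probability at least $1/80$.

The average of the indicators of the $G_k$, with weights proportional to $\lambda+\bar w_k/m$, lies in $[0,1]$ and has mean at least $1/80$. It is therefore at least $1/160$ with probability at least $1/160$. Now apply (6.1) and Lemma 5.1. □

**Example 2.** *There is a $\rho$ with $f_\rho=0$ for which the error is at least $c(1+a)t/m$ with probability greater than $\delta$.*

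*Proof.* Let $q=t/(8m)$. Give mass $q$ to $(e_1,0)$ and mass $(1-q)/2$ to each of $(\sqrt\lambda\,e_1,\pm1)$. The first atom is missed with probability at least $e^{-t/4}$. Given this, the labels are independent signs and $\hat\theta_1=\sum_iy_i/(2m\sqrt\lambda)$.

Split the sample into $k=\lceil t/8\rceil$ blocks, each of size at least $m/(2k)$. By the Paley–Zygmund inequality and symmetry, a block has label sum at least $\sqrt{m/(4k)}$ with probability at least $1/24$. If all blocks do, then $\sum_iy_i\ge\sqrt{mt/32}$.

So with probability at least $e^{-t/4}24^{-1-t/8}>e^{1-t}$, the error is

$$\hat\theta_1^2\big((1-q)\lambda+q\big)\ge\frac t{128m\lambda}\cdot\frac{\lambda(1+a)}8.\qquad\square$$

**Example 3.** *There is a $\rho$ with $\|f_\rho\|_K^2\le D/\lambda$ and $\|f_\rho\|_\rho^2\le D$ for which the error is at least $(1+a)D/128$ with probability greater than $\delta$. In particular $\mathcal D(\mu)\le D\min\{1,\mu/\lambda\}$ for all $\mu>0$.*

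*Proof.* Let $q=t/(8m)$ and $R=\sqrt{D/\lambda}$. Give mass $q$ to $(e_2,0)$ and mass $1-q$ to $(\sqrt{\lambda/2}\,(e_1+e_2),\sqrt{D/2})$. Then $f_\rho=f_{Re_1}$ on the support.

With probability at least $e^{-t/4}>\delta$ the first atom is missed, and then $\hat\theta=\frac R4(e_1+e_2)$. The error equals $(1-q)D/8+qD/(16\lambda)$. □

**Example 4.** *If $\Psi\ge64$, there is a $\rho$ with $\mathcal D(\lambda)\le D$ for which the error is at least $c\,\Psi D(1+\frac{t'}{m\lambda})$ with probability greater than $\delta$.*

*Proof.* Set

$$L=\frac\Psi{32}\ge2,\qquad k=\lceil2mL\lambda\rceil,\qquad b^2=\frac{mL\lambda}k\le\frac12,\qquad R^2=\frac D{2\lambda}.$$

Since $\Psi\ge64$ forces $a\ge1$, we have $mL\lambda\le t/(16\log(e+a))$. Hence $L\lambda\le1$, and either $k=1$ or $k\le t/(4\log(e+a))$. In both cases $k\le m/4$. Also $L\lambda R^2=LD/2\le1$.

Let $\rho$ have three atoms:

- $z_1=(b(e_1-L^{-1/2}e_2),0)$, with mass $q_1=k/(mL)\le1/8$;
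- $z_2=(e_2,0)$, with mass $q_2=t'/(8m)\le1/8$;
- $z_0=(\sqrt{L\lambda}\,e_1,\sqrt{L\lambda}\,R)$, with the remaining mass.

Testing (1.2) with $f_{Re_1}$ gives $\mathcal D(\lambda)\le q_1b^2R^2+\lambda R^2=D$.

Consider the event that $z_1$ is drawn exactly $k$ times and $z_2$ is never drawn. Its probability is

$$\binom mkq_1^k(1-q_1-q_2)^{m-k}\ge L^{-k}e^{-2k/L-t'/4}\ge\exp\{-k\log(eL)-t'/4\}.$$

We have $\log(eL)\le\log\Psi-2\le\log(e+a)$. So $k\log(eL)+t'/4$ is at most $t-2$ when $k=1$, and at most $t/2$ otherwise. The probability therefore exceeds $e^{1-t}=\delta$.

On this event, write $\sigma=\theta_2/\sqrt L$ and $p=1-k/m\ge3/4$. The coordinates beyond the second vanish at the minimum, and the objective in (1.1), divided by $L\lambda$, is

$$p(\theta_1-R)^2+(\theta_1-\sigma)^2+\theta_1^2/L+\sigma^2.$$

Its minimizer has $\sigma=\theta_1/2$ and $\theta_1=pR/(p+\frac12+\frac1L)\ge R/3$. So the error is at least

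$$q_2\hat\theta_2^2\ge q_2LR^2/36=c\,\Psi D\,\frac{t'}{m\lambda}.$$

It remains to see that $t'\ge m\lambda$. This is clear if $m\lambda\le1$. Otherwise $a<t$, so $\log\Psi\le\log(1+t)\le t/2$. Then $t'\ge t/2=am\lambda/2\ge m\lambda$, because $a\ge63$. □

*Proof of Theorem 2.* It suffices to attain the largest of the three terms of $\mathcal B(D)$. Examples 1 and 2 give the third and the second; note that $\delta\le e^{-11}<1/160$. The first term is given by Example 3 if $\Psi<64$, and by Example 4 otherwise. □

## §7. Learning Rates and Comparisons

For $0<\beta\le1$, define

$$\lambda_\beta=\begin{cases}m^{-2/(2\beta+s)},&s<2,\\\big(m(\log(em))^{2/s}\big)^{-1/(1+\beta)},&s\ge2.\end{cases}$$

Constants may now also depend on $\beta$. We first return to the form of [18, Theorem 1].

**Corollary 7.1.** *Assume (1.3) and $\max\{\lambda_\beta,t/m\}\le\lambda\le1$. With confidence $1-\delta$,*

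$$\|f_{\mathbf z}-f_\rho\|_\rho^2\le C(\mathcal D(\lambda)+\lambda^\beta).$$

*For $\beta=1$ and $f_\rho\ne0$, the right side is at most $3C\|f_\rho\|_\rho^{-2}\mathcal D(\lambda)$.*

*Proof.* Here $a\le1$, $\Psi\le2$, $t/m\le\lambda^\beta$ and $\chi\le C$. It remains to show $\mathcal V_s\le C\lambda^\beta$.

If $s<2$, then $1-2/s\le s/2-1$, so $\sum_{k\le m}k^{1-2/s}\le Cm^{s/2}$. Since $m\lambda\ge1$, this gives $\mathcal V_s\le C\lambda^{-s/2}/m\le C\lambda^\beta$.

If $s\ge2$, then $\mathcal V_s$ is nonincreasing in $\lambda$. Also $\mathcal V_s(m,\lambda_\beta)\le2\lambda_\beta^\beta$, because $1/\lambda_\beta\ge\sqrt m$.

For the last statement, $\|f\|_K\ge\|f\|_\rho$ implies $\mathcal D(\lambda)\ge\frac\lambda2\|f_\rho\|_\rho^2$. □

Compared with [18], the factor $\log(2/\delta)$ is gone. The range $\zeta<1/(1+s)$ becomes $\zeta\le\max\{2/(2+s),1/2\}$, with a further logarithmic gain when $s\ge2$.

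**Corollary 7.2.** *Let $\mathcal P_\beta$ be the set of $\rho$ with $\mathcal D(\mu)\le\mu^\beta$ for all $\mu>0$. Let $t\le m$ and $\lambda^*=\max\{\lambda_\beta,t/m\}$.*

*(a) If (1.3) holds, $\rho\in\mathcal P_\beta$ and $\lambda=\lambda^*$, then the error is at most $C(\lambda^*)^\beta$ with confidence $1-\delta$.*

*(b) For the kernel of Section 6, $t\ge12$ and any $\lambda\in(0,1]$, some $\rho\in\mathcal P_\beta$ gives error at least $c(\lambda^*)^\beta$ with probability greater than $\delta$.*

*(c) For the same kernel, every estimator has expected error at least $c\lambda_\beta^\beta$ for some $\rho\in\mathcal P_\beta$.*

*Proof.* Part (a) follows from Corollary 7.1.

For (b), Example 3 with $D=\lambda^\beta$ lies in $\mathcal P_\beta$ and gives error at least $c(1+a)\lambda^\beta\ge c(\lambda+t/m)^\beta$. If $\lambda<\lambda_\beta$, Example 1 gives error at least $c\,\mathcal V_s\ge c\lambda_\beta^\beta$. Take the larger of the two.

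For (c), let $\lambda=\lambda_\beta$ and $d=\lfloor m\lambda^\beta\rfloor$. Then $1\le d\le m$ and $d\lambda\le\bar w_d$. Let $\rho_X$ be uniform on the points $\sqrt{d\lambda}\,e_k$, $k\le d$. At the $k$th point let $y=\pm1$ have mean $\sigma_k\gamma$, where $\sigma\in\{\pm1\}^d$ and $\gamma=\frac14\sqrt{d/m}$. Then $\mathcal D(\mu)\le\gamma^2\min\{1,\mu/\lambda\}\le\mu^\beta$.

If two sign vectors differ in one place, the Kullback–Leibler divergence between their sample laws is $\frac md\gamma\log\frac{1+\gamma}{1-\gamma}\le\frac3{16}$. By Assouad's lemma [16, Theorem 2.12], any rule for guessing $\sigma$ makes at least $cd$ mistakes in expectation for some $\sigma$. Each wrong sign of an estimator costs at least $\gamma^2/d$, and $\gamma^2\ge\lambda^\beta/32$. □

For $s\ge2$ and $\beta=1$, this is the optimal rate $m^{-1/2}(\log m)^{-1/s}$ announced in the abstract. We can also say exactly how little regularization suffices.

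**Corollary 7.3.** *Let $\lambda=\lambda(m)\in(0,1]$. The expected error tends to zero, uniformly over all $\rho$ with $\|f_\rho\|_K\le1$ and for every kernel with exponent $s$, if and only if $\lambda\to0$ and $\lambda/\underline\lambda\to\infty$, where*

$$\underline\lambda=\begin{cases}m^{-2},&s<1,\\m^{-2}\log m,&s=1,\\m^{-2/s},&1<s<2,\\m^{-1}(\log m)^{-2/s},&s\ge2.\end{cases}$$

*Proof.* The second condition is equivalent to $\mathcal V_s(m,\lambda)\to0$. Since $\mathcal D(\lambda)\le\lambda$, the bound (1.5) is at most $C(\lambda+\log(em)/m+\mathcal V_s)$. This proves sufficiency. Necessity follows from Examples 1 and 3 with $t=12$ and $D=\lambda$. □

*Proof of Proposition 1.1.* Here $\mathcal H_K$ is the Sobolev space of order $(n+1)/2$, with an equivalent norm. By the Birman–Solomyak entropy estimate [2], (1.3) holds with $s=2n/(n+1)\in(1,2)$. On the stated range $r:=\lambda^{-s/2}/m\le1$, so $\mathcal V_s\le r+r^{2/s}\le2r$. Apply (1.5) with $\mathcal D(\lambda)\le\lambda\|f_\rho\|_K^2$. □

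We now compare these bounds with the literature.

Caponnetto and De Vito [3] obtained optimal rates for $f_\rho\in\mathcal H_K$ when the eigenvalues of $T$ decay like $k^{-1/p}$. Condition (1.3) yields such an upper bound with $p=\min\{s/2,1\}$. Steinwart, Hush and Scovel [13] treated rougher $f_\rho$ for the projection of $f_{\mathbf z}$ onto $[-1,1]$.

For $f_{\mathbf z}$ itself, Fischer and Steinwart [4] assume a source condition of order $\beta$. With no embedding hypothesis beyond boundedness of $K$, and for $m$ large depending on $\delta$, their bounds are

$$Ct^2m^{-\beta/(\beta+p)}\quad\text{if }\beta+p>1,\qquad Ct^2\Big(\frac{(\log m)^r}m\Big)^\beta,\ r>1,\quad\text{otherwise}.$$

So the powers of $m$ in Corollary 7.2 were known, as was the lower bound (c) in essence for $s<2$. What the corollary adds is the exact joint dependence on $m$ and $\delta$, and a strictly faster, optimal rate for every $s\ge2$.

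For arbitrary $\lambda$ and $\rho_X$, the closest result we know is that of Mourtada and Rosasco [10], which refines the leave-one-out analysis of Zhang [19]; see also [17]. For $f_\rho\in\mathcal H_K$ it reads

$$E\|f_{\mathbf z}-f_\rho\|_\rho^2\le\Big(1+\frac1{m\lambda}\Big)^2\mathcal D(\lambda)+\Big(1+\frac1{m\lambda}\Big)\frac{\mathrm{tr}\,(T(T+\lambda)^{-1})}m.$$

For $s<2$ the trace can be of order $\lambda^{-s/2}$. With $\lambda=m^{-\zeta}$, this bound then tends to zero only for $\zeta<4/(2+s)$. Estimate (1.5) improves both terms by powers of $m$ whenever $\zeta>1$, and the true threshold is $\min\{2,2/s\}$. For $s=1$ the threshold moves from $4/3$ to $2$. Sharp learning curves below $\lambda=1/m$ appear in [9], but under an embedding condition that restricts $\rho_X$.

This gain cannot be obtained from eigenvalue decay. Let $s<2$, and repeat the construction of Example 1 on the unit ball of $\mathbb R^d$, with $d=\lfloor m^{s/2}\rfloor$, $\lambda=m^{s/2-2}$, and 1 in place of $\bar w_k$. The $k$th eigenvalue of $T$ is at most $1/m\le k^{-2/s}$ for $k\le d$. Yet with probability at least $1/160$ the error is at least $cd/(m^2\lambda)\ge c/2$, whereas $\mathcal V_s(m,\lambda)\to0$.

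Finally, widths and low-rank approximations have been used to bound eigenvalues and effective dimensions by Takhanov [14] and by Janz, Akhavan and Tsybakov [7]. Inequality (4.2) and the first term of (4.1) are of this kind. To our knowledge the second term of (4.1), with Lemma 4.1, is new.

## §8. Extensions: Empirical Covering and Small Capacity

The first extension concerns empirical covering numbers. The proof of (2.2) only covers $B_1$ in the metric $(\frac1k\sum_{i\le k}|f(\bar x_i)-g(\bar x_i)|^2)^{1/2}$. So for $s<2$, Theorem 1 remains true when (1.3) is assumed only for the smaller $\ell^2$-empirical covering number of [18, Definition 6]. By Theorem 2 it remains sharp.

The second extension concerns kernels, such as Gaussians, with $\log\mathcal N(\eta)\le C_1(\log(1/\eta))^r$ for small $\eta$. Then (2.2) gives $w_k\le e^2k\exp\{-2(k/C_1)^{1/r}\}$ for large $k$. Hence $\Gamma_m$ is bounded and $\Omega\le C(\lambda(\log(e/\lambda))^r+1/m)$. By Theorem 3, the bounds (1.4) and (1.5) hold with $\chi=1$ and with $\mathcal V_s$ replaced by

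$$\frac{(\log(e/\lambda))^r}m+\frac1{m^2\lambda}.$$

Two matters are not settled here. For $s\ge2$ and $m\lambda<\log m$, we have not determined how much of the factor $\chi$ is needed. Also, Theorem 2 is a worst-case statement over the class (1.3), with $\rho$ depending on the parameters, so a particular kernel or distribution may do better.

## References

[1] I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, and N. Zhivotovskiy, Optimal PAC bounds without uniform convergence, Proc. FOCS 2023; arXiv:2304.09167.

[2] M. S. Birman and M. Z. Solomyak, Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$, Mat. Sb. **73** (1967), 331–355.

[3] A. Caponnetto and E. De Vito, Optimal rates for the regularized least-squares algorithm, Found. Comput. Math. **7** (2007), 331–368.

[4] S. Fischer and I. Steinwart, Sobolev norm learning rates for regularized least-squares algorithms, J. Mach. Learn. Res. **21** (2020); arXiv:1702.07254.

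[5] D. Hsu, S. M. Kakade, and T. Zhang, A tail inequality for quadratic forms of subgaussian random vectors, Electron. Commun. Probab. **17** (2012), no. 52.

[6] D. Hsu, S. M. Kakade, and T. Zhang, Tail inequalities for sums of random matrices that depend on the intrinsic dimension, Electron. Commun. Probab. **17** (2012), no. 14.

[7] D. Janz, A. Akhavan, and A. B. Tsybakov, Maximum effective dimension and information gain, arXiv:2608.24450, 2026.

[8] Y. Li and J. W. Siegel, Entropy-based convergence rates of greedy algorithms, Math. Models Methods Appl. Sci. **34** (2024).

[9] Y. Li, H. Zhang, and Q. Lin, On the asymptotic learning curves of kernel ridge regression under power-law decay, Adv. Neural Inf. Process. Syst. **36** (2023).

[10] J. Mourtada and L. Rosasco, An elementary analysis of ridge regression with random design, C. R. Math. **360** (2022); arXiv:2203.08564.

[11] G. Santin and B. Haasdonk, Convergence rate of the data-independent P-greedy algorithm in kernel-based approximation, Dolomites Res. Notes Approx. **10** (2017), 68–78.

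[12] I. Steinwart, A short note on the comparison of interpolation widths, entropy numbers, and Kolmogorov widths, J. Approx. Theory **215** (2017), 13–27.

[13] I. Steinwart, D. Hush, and C. Scovel, Optimal rates for regularized least squares regression, Proc. 22nd Conference on Learning Theory, 2009, pp. 79–93.

[14] R. Takhanov, On the intrinsic dimensions of data in kernel learning, arXiv:2601.16139, 2026.

[15] J. A. Tropp, User-friendly tail bounds for sums of random matrices, Found. Comput. Math. **12** (2012), 389–434.

[16] A. B. Tsybakov, Introduction to Nonparametric Estimation, Springer, 2009.

[17] T. Vaškevičius and N. Zhivotovskiy, Suboptimality of constrained least squares and improvements via non-linear predictors, Bernoulli **29** (2023); arXiv:2009.09304.

[18] Q. Wu, Y. Ying, and D. X. Zhou, Learning rates of least-square regularized regression, Found. Comput. Math. **6** (2006), 171–192.

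[19] T. Zhang, Leave-one-out bounds for kernel methods, Neural Comput. **15** (2003), 1397–1437.
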